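\documentclass[final]{siamltex}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\B{\mathbf{B}}
\def\K{\mathbf{K}}
\def\U{\mathbf{U}}
\def\Q{\mathrm{Q}}
\def\one{\mathbf{1}_+}
\def\vol{{\rm vol}\,}

\title{Superconvergence of approximate volume and integration for basic semi-algebraic sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The semidefinite hierarchy of Henrion, Lasserre and Savorgnan approximates the moments of a compact basic semi-algebraic set $\K$ by maximizing the integral of a polynomial $p$, which the user is free to choose. We determine how this choice governs convergence. If $p$ vanishes to order $s$ on the boundary of $\K$, the error in the $d$-th optimal value has order $d^{-s-1}$. We give the exact constant and a power-saving remainder, with no restriction on the singularities of $\K$. For regular constraints and $s\not\equiv3\pmod 4$ we also expand the optimal solutions. Their error of order $1/d$ is an explicit boundary measure, which vanishes precisely when $s\equiv1\pmod 4$. In particular, when $p$ is the product of the constraints, the unmodified hierarchy estimates the volume of a regular set inside the unit ball to within $d^{-3/2+o(1)}$, whereas the error for $p\equiv1$ has exact order $1/d$.
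\end{abstract}

\begin{keywords}
Volume; integration; moment hierarchy; semidefinite programming; superconvergence; one-sided approximation
\end{keywords}

\begin{AMS}
14P10, 41A29, 65D30, 90C22
\end{AMS}

\section{Introduction}
Consider a compact set
\begin{equation}\label{setk}
\K=\{x\in\R^n:\ g_j(x)\ge0,\ j=1,\dots,m\}
\end{equation}
contained in a box or a ball $\B$. Henrion, Lasserre and Savorgnan \cite{hls} associate with $\K$, and with a polynomial $p$ positive almost everywhere on $\K$, a sequence of semidefinite programs $\Q_d$. Their main theorem \cite[Theorem 3.2]{hls} has two parts, both proved under an Archimedean assumption. The optimal values decrease to $\int_\K p$, and the optimal solutions converge to the moments of the Lebesgue measure on $\K$. Hence, for any $p$, the mass of an optimal solution estimates $\vol(\K)$.

The theorem treats all $p$ alike, but the experiments in \cite{hls} do not. There the volume estimate converges much faster for $p=g_1$ than for $p\equiv1$, and objectives that become negative outside $\K$ are reported to work best. The aim of this paper is to replace both limits in the theorem with asymptotic formulas, which account for this observation.\\

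\noindent{\bf Background.}
Quantitative work has concentrated on the optimal value for $p\equiv1$. Korda and Henrion \cite{kh} obtained the rate $O(1/\log\log d)$. Schlosser, Tacchi and Lazarev \cite{stl} improved it to $O(d^{-1/(6n\Lambda)})$, where $\Lambda$ is a \L ojasiewicz exponent. Both use degree bounds for Putinar's Positivstellensatz; see \cite{opt} for the present state of such bounds.

Another line of work changes the program by adding linear constraints derived from Stokes' theorem \cite{stokes,tlh}. For the sublevel set of one positive quasi-homogeneous polynomial, Henrion and Lasserre \cite{hl} use identities of this kind in two schemes that converge at rate $O(1/d)$ and at an exponential rate. Here we keep the program of \cite{hls} as it is, and we assume no homogeneity.

In one variable the problem goes back to the Chebyshev--Markov--Stieltjes inequalities. Its scaling limit is the search for an optimal band-limited majorant of a truncated power. This was solved by Beurling for the step function (see \cite{vaaler}), and by Littmann \cite{littmann} for all powers.\\

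\noindent{\bf Contribution.}
Let $G$ be the product of the constraints that vanish somewhere on $\K$. Suppose that $G$ is square-free, and let $p$ be $G^s$ times a polynomial positive on $\K$. No Archimedean assumption is needed.

(a) We compute the leading term of $\max\Q_d-\int_\K p$. It has order $d^{-s-1}$, and the remainder is smaller by a power of $d$. For regular sets in the ball it is $O(d^{-s-2+o(1)})$.

(b) For regular constraints and $s\not\equiv3\pmod4$, we compute the term of order $1/d$ in every moment of every optimal solution. It is proportional to $\frac12-\tau_s$, where $\tau_s$ minimizes the Bernoulli polynomial of degree $s+1$ on $[0,1)$. So $p\equiv1$ overestimates the volume, $p=G^2$ eventually underestimates it, and for $p=G$ this term cancels. In the last case the error is $O(d^{-3/2+o(1)})$ in the ball, and also in the box under a further transversality condition.

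(c) If the complex hypersurface $G=0$ is smooth, then for any $s$ a fixed linear combination of the optimal moments gives the volume to within $O(d^{-s-1})$.

The case $s=0$ serves as a benchmark. Our subject is the case $s\ge1$, the remainders, and the optimal solutions.

The proof reduces $\Q_d$ to a one-dimensional problem on each cell of a Whitney-type cover of $\partial\K$. The one-dimensional extremal functions, and the Bernoulli constants attached to them, are those of Beurling and Littmann. We rederive them because we need a stability property. Distance to the boundary is measured in the metric known from Baran's Bernstein inequalities \cite{baran}. The other tools are classical: nonstationary phase, Akhiezer's factorization and Euler--Maclaurin summation.

\section{Notation, definitions and preliminary results}
Throughout, $\B$ is the box $[-1,1]^n$ or the Euclidean unit ball, $\|\cdot\|$ is the sup norm on $\B$, and $\R[x]_d$ is the space of polynomials of degree at most $d$. We omit the normalizing factor $2^{-n}$ of \cite{hls}.
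\vspace{0.2cm}

\noindent{\bf The hierarchy.}
Let $r_j=\lceil(\deg g_j)/2\rceil$ and $r=\max_jr_j$. A linear functional $L$ on $\R[x]_{2d}$ is {\it feasible} if
\begin{equation}\label{feas}
0\le L(P^2)\le\int_\B P^2dx\quad(P\in\R[x]_d),\qquad
L(g_jP^2)\ge0\quad(P\in\R[x]_{d-r_j})
\end{equation}
for all $j$. These are the moment and localizing matrix constraints of \cite{hls}. The program $\Q_d$ maximizes $L(p)$ over the feasible $L$.

\begin{assumption}\label{ass}
The set $\K$ is nonempty and lies in the interior of $\B$. The product $G$ of those $g_j$ that vanish somewhere on $\K$ is square-free. Finally $p=p_0G^s$, where $s\ge0$ is an integer and $p_0\in\R[x]$ is positive on $\K$.
\end{assumption}

We call $\K$ {\it regular} if at each of its points the gradients of the vanishing constraints are linearly independent.
\vspace{0.2cm}

\noindent{\bf The local mesh.}
Put
\[
H(x,\xi)=\sum_i\sqrt{1-x_i^2}\,|\xi_i|\ \ \mbox{(box)},\qquad
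H(x,\xi)=\sqrt{|\xi|^2-(x\cdot\xi)^2}\ \ \mbox{(ball)}.
\]
On the smooth part of $\partial\K$, with unit normal $\nu$, set $\omega(x)=\pi H(x,\nu(x))$. Surface measure is denoted by $\sigma$.
\vspace{0.2cm}

\noindent{\bf Bernoulli constants.}
Let $B_k$ be the $k$-th Bernoulli polynomial. Let $\tau_s$ be the minimizer of $B_{s+1}$ on $[0,1)$, and put $c_s=-B_{s+1}(\tau_s)/(s+1)>0$. Thus
\[
(\tau_0,c_0)=(0,\tfrac12),\qquad(\tau_1,c_1)=(\tfrac12,\tfrac1{24}),\qquad
(\tau_2,c_2)=\big(\tfrac12+\tfrac1{2\sqrt3},\tfrac1{36\sqrt3}\big).
\]
For $s\ge1$, $\tau_s$ is a simple zero of $B_s$. It equals $\frac12$ exactly when $s\equiv1\pmod4$, and $0$ exactly when $s\equiv3\pmod4$.
\vspace{0.2cm}

\noindent{\bf The exponent $\alpha$.}
Fix a small compact semi-algebraic neighborhood $\U$ of $\K$ in the interior of $\B$, on which $p_0$ and the constraints omitted from $G$ are positive. By a {\it factor} we mean an irreducible factor of $G$ in $\R[x]$. For a factor $f$, let $\rho_f(x)$ be the smallest of the following numbers:
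\begin{itemize}
\item $|\nabla f(x)|$;
\item $|\tilde f(x)|$, for the other factors $\tilde f$;
\item in the case of the box only, $|\partial_if(x)|$, for those $i$ with $\partial_if\not\equiv0$.
\end{itemize}
The common zeros of two coprime polynomials form a set of dimension at most $n-2$. So $\Sigma_f=\{f=\rho_f=0\}$ has dimension at most $n-2$. By \L ojasiewicz's inequality \cite[Corollary 2.6.7]{bcr} there is $\alpha\in(0,1]$ such that, for every factor,
\begin{equation}\label{loj}
\min\{1,{\rm dist}(x,\Sigma_f)\}\le C\,(|f(x)|+\rho_f(x))^\alpha,\qquad x\in\U.
\end{equation}
If $\K$ is regular and $\B$ is the ball, the implicit function theorem gives $\alpha=1$. The same holds for the box if, in addition, $\nabla f$ and $\nabla\partial_if$ are independent at the points of $\K$ where $f=\partial_if=0$, whenever $\partial_if\not\equiv0$. This is the case for affine constraints and for hypersurfaces with nonzero Gaussian curvature.
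\vspace{0.2cm}

\noindent{\bf Conventions.}
Fix $\eta\in(0,\frac12)$, let $d$ be large, and put
\[h=d^{\eta-1}.\]
Constants, including those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the data and on $\eta$. A quantity is {\it negligible} if it is $O(d^{-N})$ for every $N$. A {\it symbol of scale} $\ell$ is a smooth compactly supported function $a$ with $|\partial^\gamma a|\le C_\gamma d^C\ell^{-|\gamma|}$ for all $\gamma$. A continuous complex function $a$ on $\B$ is {\it admissible} if $\|a\|\lesssim d^C$ and $\|a-P\|$ is negligible for some complex polynomial $P$ of degree at most $d-r$. By Jackson's theorem, symbols of scale $h$ are admissible.

\subsection{Feasible functionals}
\begin{lem}\label{ext}
Every feasible $L$ extends to a functional of norm $O(d^C)$ on $C(\B)$. For admissible $a$ one has, up to negligible errors,
\begin{equation}\label{pos}
0\le L(|a|^2)\le\int_\B|a|^2dx,\qquad L(g_j|a|^2)\ge0 .
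\end{equation}
\end{lem}
\begin{proof}
By the Hahn--Banach theorem and (\ref{feas}), it suffices to show that $|L(P)|\lesssim d^C\|P\|$ on $\R[x]_{2d}$.

For the box, let $T_k$, with $|k|_1\le2d$, be a tensor Chebyshev polynomial. Write $k=k'+k''$, where $|k'|_1,|k''|_1\le d$ and the two supports share at most one index. Then either $T_k=T_{k'}T_{k''}$, or $T_k=2T_{k'}T_{k''}-T_l$ with $|l|_1<|k|_1$. Cauchy--Schwarz gives $|L(T_{k'}T_{k''})|\le\vol(\B)$, so $|L(T_k)|\lesssim d$ by induction. The Chebyshev coefficients of $P$ are $O(\|P\|)$, and the bound follows.

For the ball, the same argument applies to polynomials in $x\cdot\xi$, for $|\xi|=1$. The reproducing kernel of $\R[x]_j\ominus\R[x]_{j-1}$ in $L^2(\B)$ is $(2j+n)/(n\vol(\B))$ times the average over $|\xi|=1$ of $C_j^{n/2}(x\cdot\xi)\,C_j^{n/2}(y\cdot\xi)$; see \cite{petrushev,xu}. The Gegenbauer polynomial $C_j^{n/2}$ is $O((j+1)^{n-1})$ on $[-1,1]$, which gives the bound.
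\end{proof}

In particular the feasible set is compact, so $\Q_d$ has an optimal solution.

\subsection{Counting cubes}
The cubes of {\it mesh} $t$ are the sets $tk+[-t,t]^n$, $k\in\Z^n$. A polynomial $f$ is {\it steady} on a set if it has no zero there and $\sup|f|\le2\inf|f|$.

\begin{lem}\label{count}
Fix $A>0$ and a factor $f$. For $0<t\le1$, there are $O(t^{\alpha+1-n})$ cubes of mesh $t$ that meet $\{x\in\U:\rho_f(x)\le At\}$ and on which $f$ is not steady.
\end{lem}
\begin{proof}
We may assume that $t$ is small. On such a cube $|f|\lesssim t$, so by (\ref{loj}) the cube lies within $O(t^\alpha)$ of $\Sigma_f$. A bounded semi-algebraic set of dimension $k$ is covered by $O(u^{-k})$ cubes of side $u$ \cite{yc}. Hence our cubes lie in $O(t^{\alpha(2-n)})$ larger cubes of side $O(t^\alpha)$.

Let $c>0$ be small. Suppose that $f(x)\ne0$, and that $|\partial_iP(x)|\le(c/t)|P(x)|$ for every $i$ and every $P=\partial^\gamma f$. Then Taylor's formula shows that $f$ is steady on each cube of mesh $t$ containing $x$. On a line in the $i$-th direction, $|\partial_iP|>(c/t)|P|$ can hold only within $O(t)$ of a complex root of $P$. So in each larger cube the non-steady cubes fill a volume $O(t\cdot t^{\alpha(n-1)})$. Their total volume is $O(t^{1+\alpha})$.
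\end{proof}

\subsection{A one-dimensional extremal problem}
Let $\one$ be the indicator function of $[0,\infty)$.

\begin{lem}\label{oned}
There is $\epsilon_0>0$ with the following property. Let $\epsilon=0$, or let $\tau_s\neq0$ and $|\epsilon|\le\epsilon_0$. Then there is a function $M_\epsilon$ such that $F_\epsilon(t)=M_\epsilon(t)-(t^s+\epsilon)\one(t)$ satisfies
\begin{equation}\label{Feps}
|F_\epsilon(t)|\lesssim\frac1{1+t^2},\qquad
\int_\R F_\epsilon=c_s+\epsilon\,(\tfrac12-\tau_s)+O(\epsilon^2),
\end{equation}
and such that, on $\R$,
\begin{equation}\label{fact}
M_\epsilon=|A_0|^2,\qquad M_\epsilon-t^s-\epsilon=R\,|A_1|^2 .
\end{equation}
Here $A_0,A_1$ are entire, of exponential type at most $\pi$ and of polynomial growth on $\R$, and $R$ is a polynomial of bounded degree with bounded nonnegative coefficients. All bounds are uniform in $\epsilon$.
\end{lem}
\begin{proof}
Write $\tau=\tau_s$, $S(t)=\pi^{-2}\sin^2\pi(t-\tau)$ and $\Psi(z)=\sum_{j\ge0}(z+j)^{-2}$. We use the identity $\Psi(\tau-t)+\Psi(1-\tau+t)=1/S(t)$ and the classical expansions
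\[
\Psi(1-\tau+t)\sim\sum_{k\ge0}\frac{B_k(\tau)}{t^{k+1}}\ \ ({\rm Re}\,t\ge0),\qquad
\Psi(\tau-t)\sim-\sum_{k\ge0}\frac{B_k(\tau)}{t^{k+1}}\ \ ({\rm Re}\,t\le0),
\]
which may be differentiated. The functions
\[
N=S\Big(\Psi(\tau-t)+\frac1{t-\tau}\Big),\qquad
M=S\Big(t^s\Psi(\tau-t)+\sum_{k<s}B_k(\tau)\,t^{s-k-1}\Big)
\]
are entire of type at most $2\pi$. For $s=0$ take $M_0=N$. This is Beurling's majorant of $\one$, and it satisfies (\ref{Feps}) \cite{vaaler}. In Steps 1--3 let $s\ge1$.

{\it Step 1: strict positivity.} Put $F=M-t^s\one=S\Phi$. The function $\Phi$ is continuous on $\R$ and analytic off $0$, and $\Phi(0)=B_{s-1}(\tau)\ne0$. Since $B_s(\tau)=0$, each of its two branches is $b\,t^{-2}+O(|t|^{-3})$ in the corresponding half-plane, where $b=-B_{s+1}(\tau)>0$. Therefore
\begin{equation}\label{asy}
t^2F^{(j)}(t)=b\,S^{(j)}(t)+O\big(e^{2\pi|{\rm Im}\,t|}/|t|\big).
\end{equation}

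Suppose that $\Phi$ has a real zero. For a large integer $T$, the function $F$ then has at least $4T+3$ zeros in $I=[\tau-T,\tau+T]$, counted with multiplicity. The origin is among them only if $\tau=0$, in which case it is a double zero and $s\ge3$. As $F\in C^{s-1}$, Rolle's theorem gives $4T+4-s$ zeros of $F^{(s-1)}$ in $I$, with the origin counted at most once. Two more applications on each side of the origin give $4T-s$ zeros of $M^{(s+1)}$.

For $j\ge1$ the zeros of $S^{(j)}$ form the set $\tau+\frac{j-1}4+\frac12\Z$. By (\ref{asy}) and induction on $j$, the zeros obtained for $F^{(j)}$ are at distance at least $\frac{j-1}4-o(1)$ from the ends of $I$. So the $4T-s$ zeros of $M^{(s+1)}$ lie in the rectangle
\[|{\rm Re}\,t-\tau|<T-\tfrac{s-1}4,\qquad|{\rm Im}\,t|<T.\]
In this rectangle $S^{(s+1)}$ has $4T-s+1$ zeros, and on its boundary $|S^{(s+1)}|\asymp e^{2\pi|{\rm Im}\,t|}$. By (\ref{asy}) and Rouch\'e's theorem, $t^2M^{(s+1)}$ also has $4T-s+1$ zeros there. Thus $M^{(s+1)}$ has only $4T-s-1$, a contradiction. We conclude that
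\begin{equation}\label{strict}
F(t)\asymp S(t)/(1+t^2)\qquad(t\in\R).
\end{equation}

{\it Step 2: integrals.} As distributions, $F^{(s+1)}=M^{(s+1)}-s!\,\delta_0$, and $M^{(s+1)}$ is integrable and of type at most $2\pi$. So $\int Fe^{-2\pi ikt}dt=-s!/(2\pi ik)^{s+1}$ for integers $k\ne0$. Poisson summation and the Fourier series of $B_{s+1}$ give
\[0=\sum_{j\in\Z}F(\tau+j)=\int F+\frac{B_{s+1}(\tau)}{s+1}.\]
Hence $\int F=c_s$, and we take $M_0=M$. If $\tau\ne0$, the same computation for the function $N-\one$, which has bounded variation, gives $\int(N-\one)=\frac12-\tau$.

{\it Step 3: perturbation.} Let $\tau\ne0$ and $W=S/(t-\tau)^2$. The quotient $(N-\one)/S$ is $O(t^{-2})$ at infinity, and it is locally bounded except for a simple pole at $\tau$. By (\ref{strict}), $|N-\one|\le C(F+\sqrt{FW})$. Put
\[M_\epsilon=M+\epsilon N+C^2\epsilon^2W .\]
Then (\ref{Feps}) holds, and $F_\epsilon\ge F/2$ when $C|\epsilon|\le\frac14$. Since $F(0)>0$, we also have $M_\epsilon\ge0$ for small $|\epsilon|$.

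{\it Step 4: factorization.} By Akhiezer's theorem \cite[Theorem 7.5.1]{boas}, an entire function of type at most $2\pi$ that is nonnegative and of polynomial growth on $\R$ equals $|A|^2$ there, with $A$ entire of type at most $\pi$. This gives $A_0$.

The function $E=M_\epsilon-t^s-\epsilon$ is nonnegative on $[0,\infty)$. Its zeros in $(-\infty,0]$ lie in a fixed compact interval, and by Hurwitz's theorem their number is bounded for small $|\epsilon|$. Let $R$ be the product of $t-t_i$ over the real zeros $t_i$ of odd order. All $t_i$ are nonpositive, so $R$ has nonnegative coefficients. The quotient $E/R$ is entire and nonnegative on $\R$, and its growth is uniform in $\epsilon$ by the maximum principle. Akhiezer's theorem now gives $A_1$.
\end{proof}

\section{Main result}
For $q\in\R[x]$ put
\begin{align*}
I_d&=\int_\K p\,dx+\frac{c_s}{d^{s+1}}\int_{\partial\K}p_0\,|\nabla G|^s\,\omega^{s+1}d\sigma,\\
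J_d(q)&=\int_\K q\,dx+\frac{\frac12-\tau_s}{d}\int_{\partial\K}q\,\omega\,d\sigma .
\end{align*}

\begin{thm}\label{main}
Let Assumption \ref{ass} hold, let $\alpha$ satisfy (\ref{loj}), and let $\delta>0$.

{\rm (a)} The optimal values satisfy
\[\max\Q_d=I_d+O\big(d^{-s-1-\alpha+\delta}\big).\]

{\rm (b)} Suppose that $s=0$, or that $\K$ is regular and $s\not\equiv3\pmod4$. Then for every $q\in\R[x]$, uniformly over the optimal solutions $L_d$ of $\Q_d$,
\[L_d(q)=J_d(q)+O\big(d^{-1-\alpha/(s+1)+\delta}\big).\]
\end{thm}

We first cover $\partial\K$ by cells on which the problem is one-dimensional. We then construct a nearly optimal solution, and bound all feasible solutions from above. Part (b) follows by perturbing the objective in the upper bound.

\subsection{Cells and phases}\label{cells}
Let $\partial_*\K$ be the set of $x\in\K$ such that $f(x)=0<\rho_f(x)$ for some factor $f$, which is then unique. It differs from $\partial\K$ by a set of dimension at most $n-2$. On it put $\ell(x)=\beta\rho_f(x)$, where $\beta>0$ is a small constant. Let
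\[Y=\{x\in\partial_*\K:\ \ell(x)\ge2h,\ \ |\nabla G(x)|\ge A\vartheta\}.\]
Here $A$ is a large constant. The parameter $\vartheta$ is $0$, except in Proposition \ref{upper}(b).

By Vitali's lemma there are points $x_c\in Y$, with $\ell_c=\ell(x_c)$, such that the balls $D(x_c,\ell_c/5)$ are disjoint and the balls $D(x_c,\ell_c)$ cover $Y$. The {\it cells} are the balls $\Omega_c=D(x_c,4\ell_c)$.

For small $\beta$ the cells lie in $\U$. On a cell attached to $f$, each number in the definition of $\rho_f$ varies by a factor of at most $2$, and $|f|<|\tilde f|$ for all other factors $\tilde f$. So cells that meet are attached to the same factor and have comparable radii, and the cells have bounded overlap.

Choose symbols $\zeta_c$ of scale $\ell_c$, by rescaling one bump function, equal to $\pi/2$ on $D(x_c,2\ell_c)$ and supported in $D(x_c,3\ell_c)$. Order the cells and set
\[\psi_c=\sin\zeta_c\prod_{c'<c}\cos\zeta_{c'},\qquad\psi_0=\prod_c\cos\zeta_c .\]
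Then $\psi_0^2+\sum_c\psi_c^2=1$, and $\psi_0=0$ on every $D(x_c,2\ell_c)$. Also $|\partial^\gamma\psi_c|\lesssim\ell_c^{-|\gamma|}$ and $|\partial^\gamma\psi_0|\lesssim h^{-|\gamma|}$.

By Lemma \ref{count}, there are $O(t^{\alpha+1-n})$ cells with $t\le\ell_c\le2t$. Moreover the zero set of $G$ has area $O(h^{n-1})$ in a cube of mesh $h$. Hence
\begin{equation}\label{sums}
\sum_ch\,\ell_c^{n-2}\lesssim h^\alpha\log d,\qquad
\sigma\{x\in\partial_*\K:\ell(x)<2h\}\lesssim h^\alpha .
\end{equation}

\begin{lem}\label{phase}
On each cell there is a smooth function $\varphi$ with $H(x,\nabla\varphi)=1$ and $\K\cap\Omega_c=\{\varphi\ge0\}$. Writing $\ell=\ell_c$, it has the following properties.

{\rm (a)} $|\partial^\gamma\varphi|\lesssim\ell^{1-|\gamma|}$. Let $g_j$ be the constraint that vanishes at $x_c$. Then both $u=G/\varphi$ and $u=g_j/\varphi$ satisfy $u\gtrsim d^{-C}$ and $|\partial^\gamma u|\lesssim\ell^{-|\gamma|}u$. Also $G/\varphi\asymp|\nabla G(x_c)|$.

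{\rm (b)} Let $a$ be a symbol of scale $\ell$ supported in $\Omega_c$, and let $\xi\in\R$. If $|\xi|\le d(1-h/\ell)$, then $ae^{i\xi\varphi}$ is admissible.

{\rm (c)} For such $a$, if $|\xi|\ge2d(1+h/\ell)$ and $P\in\R[x]_{2d}$, then $|\int Pae^{i\xi\varphi}dx|\le C_N|\xi|^{-N}\|P\|$ for every $N$.
\end{lem}
\begin{proof}
Let $f$ be the factor that vanishes at $x_c$. It divides exactly one constraint, and only once. After a change of sign, $\K\cap\Omega_c=\{f\ge0\}$.

For the ball, let $\varphi$ be the signed distance to $\{f=0\}$ in the Riemannian metric dual to $H$.

For the box, use the coordinates $x_i=\cos\theta_i$, in which $H(x,\nabla\varphi)=\sum_i|\partial_{\theta_i}\varphi|$. Let $e\in\{0,\pm1\}^n$ be the vector of signs of $\nabla_\theta f$ at $x_c$, and define $\varphi$ by $f(\theta-\varphi(\theta)e)=0$. Then $\nabla_\theta\varphi(\theta)$ is the value of $\nabla_\theta f/(e\cdot\nabla_\theta f)$ at $\theta-\varphi(\theta)e$. So $e\cdot\nabla_\theta\varphi=1$ and $\partial_{\theta_i}\varphi$ has sign $e_i$. This gives $H(x,\nabla\varphi)=1$.

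With $\rho=\rho_f(x_c)$, the polynomial $z\mapsto f(x_c+\rho z)/(\rho|\nabla f(x_c)|)$ has bounded coefficients and a unit gradient at $0$. For small $\beta$, the implicit function theorem in the variable $z$ shows that both constructions are valid, with the uniform bounds in (a). For the box, either $\partial_if\equiv0$ or $|\partial_if|\gtrsim\ell$ near the cell. Thus also
\begin{equation}\label{harnack}
|\partial^\gamma\partial_{\theta_i}\varphi|\lesssim\ell^{-|\gamma|}\,|\partial_{\theta_i}\varphi| .
\end{equation}

For (b) we must bound the components of $ae^{i\xi\varphi}$ of degree $j>d-r$, and for (c) those of degree $j\le2d$. We may assume $\xi\ge0$. In both cases $\ell|j-\xi|\gtrsim(j+\xi)^\eta$. It therefore suffices to bound the component of degree $j$ by
\begin{equation}\label{comp}
C_N(d+j)^C\,(\ell|j-\xi|)^{-N}.
\end{equation}

For the ball, the symmetric operator $\mathcal L=-\sum_{i,k}\partial_i(\delta_{ik}-x_ix_k)\partial_k$ acts on $\R[x]_j\ominus\R[x]_{j-1}$ as multiplication by $j(j+n)$. Since $H(x,\nabla\varphi)=1$,
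\[(\mathcal L-\xi^2)(ae^{i\xi\varphi})=(\xi\ell^{-1}+\ell^{-2})\,\tilde a\,e^{i\xi\varphi},\]
where $\tilde a$ obeys the same bounds as $a$, up to constants. In our ranges $\ell^{-1}\lesssim j+\xi$ and $|j(j+n)-\xi^2|\gtrsim|j-\xi|(j+\xi)$. Iteration gives (\ref{comp}) in $L^2(\B)$. It then holds in the sup norm, because $\|P\|\lesssim(j+1)^C\|P\|_{L^2(\B)}$ on $\R[x]_j$.

For the box we use Chebyshev expansions; in (c) the Jacobian $\prod_i\sin\theta_i$ is absorbed in $a$. We must estimate $\int ae^{i(\xi\varphi-k\cdot\theta)}d\theta$ for $k\in\Z^n$ with $|k|_1=j$. The derivative of the phase along $e$ is the constant $\xi-k\cdot e$. So each integration by parts along $e$ gains a factor $(\ell|\xi-k\cdot e|)^{-1}$. If $e_ik_i\le0$, the derivative in $\theta_i$ has modulus $\xi|\partial_{\theta_i}\varphi|+|k_i|$. By (\ref{harnack}), each integration by parts in $\theta_i$ then gains $(\ell|k_i|)^{-1}$. Finally
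\[|j-\xi|\le|\xi-k\cdot e|+2\sum_{i:\,e_ik_i\le0}|k_i|,\]
so one of these choices gives (\ref{comp}).
\end{proof}

For $w$ supported in $\Omega_c$, put
\[m_w(v)=\int_{\{\varphi=v\}}\frac{w}{|\nabla\varphi|}\,d\sigma .\]
On $\partial\K$ we have $|\nabla\varphi|=\pi/\omega$. If $|\partial^\gamma w|\lesssim\ell^{-|\gamma|}$ for all $\gamma$, then
\begin{equation}\label{coarea}
|m_w^{(k)}|\lesssim\ell^{n-1-k},\qquad\pi\,m_w(0)=\int_{\partial\K}w\,\omega\,d\sigma .
\end{equation}
On the cell we write $p=p_c\varphi^s$, with $p_c=p_0(G/\varphi)^s$. Then
\begin{equation}\label{pc}
\pi^{s+1}m_{p_c\psi_c^2}(0)=\int_{\partial\K}\psi_c^2\,p_0\,|\nabla G|^s\,\omega^{s+1}d\sigma .
\end{equation}

\subsection{A nearly optimal solution}
\begin{prop}\label{lower}
$\max\Q_d\ge I_d-O(h^{s+1+\alpha})$.
\end{prop}
\begin{proof}
On each cell let $\lambda=d(1+h/\ell_c)$ and $\Delta=\pi/\lambda$. Let $\mu_c$ be the measure $\Delta\,d\sigma/|\nabla\varphi|$ on the hypersurfaces $\varphi=\Delta(j+\tau_s)$, $j\in\Z$. Define the positive measure
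\[\mu=\psi_0^2\,dx|_\B+\sum_c\psi_c^2\,\mu_c .\]
By Poisson summation, $\mu_c=\sum_{k\in\Z}e^{-2\pi ik\tau_s}e^{2ik\lambda\varphi}dx$. Lemma \ref{phase}(c) applies to all terms with $k\neq0$. It shows that, for large $d$,
\[\int P^2d\mu\le(1+d^{-s-2})\int_\B P^2dx\qquad(P\in\R[x]_d).\]
Hence integration against $\mu|_\K/(1+d^{-s-2})$ is feasible.

Let $m=m_{p_c\psi_c^2}$. The Euler--Maclaurin formula and (\ref{coarea}) give
\begin{align*}
\int_\K p\psi_c^2\,d\mu_c-\int_\K p\psi_c^2\,dx
&=\Delta\sum_{j\ge0}(v^sm)\big(\Delta(j+\tau_s)\big)-\int_0^\infty v^sm(v)\,dv\\
&=c_s\,\Delta^{s+1}m(0)+O(\Delta^{s+2}\ell_c^{n-2}).
\end{align*}
Replacing $\Delta$ by $\pi/d$ costs $O(d^{-s-1}h\ell_c^{n-2})$. Now sum over $c$, using (\ref{sums}) and (\ref{pc}).
\end{proof}

\subsection{An upper bound for all feasible solutions}
\begin{prop}\label{upper}
Let $L$ be feasible for $\Q_d$.

{\rm (a)} $L(p)\le I_d+O(h^{s+1+\alpha})$.

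{\rm (b)} Let $\K$ be regular, let $\tau_s\ne0$, and let $q\in\R[x]$ be positive on $\B$. For $h\le\vartheta\le\frac12$ and $\epsilon=\pm\vartheta^s$,
\[
L(p)+\epsilon d^{-s}L(q)\le I_d+\epsilon d^{-s}J_d(q)
+O\big(h^{s+1+\alpha}+(h\vartheta)^{s+1}\log^{n+1}d\big).
\]
\end{prop}
\begin{proof}
We treat both parts together, taking $\epsilon=\vartheta=0$ and $q=1$ in (a). Put $\tilde p=p+\epsilon d^{-s}q$, and extend $L$ by Lemma \ref{ext}. There will be only polynomially many negligible errors, and we do not display them.

In case (b), the vanishing constraints are part of a coordinate system near each point of $\K$. There $G$ is a product of distinct coordinates and a nonvanishing function. So for small $\U$ and $0<t\le\frac12$,
\begin{equation}\label{nc}
\vol\{x\in\U:|G|\le t\}+\sigma\{x\in\partial\K:|\nabla G|\le t\}\lesssim t\log^n(1/t).
\end{equation}

{\it Step 1: one cell.} Let $\lambda=d(1-h/\ell_c)$ and $t=\lambda\varphi/\pi$. Let $a$ be a symbol of scale $\ell_c$ supported in $\Omega_c$, and let $A_i$ be as in Lemma \ref{oned}. Then $aA_i(t)$ is admissible. Indeed, for some fixed $k$, the function $A_i$ is a polynomial plus $t^k$ times a square-integrable function of type at most $\pi$. Powers of $t$ can be absorbed in the symbol. By the Paley--Wiener theorem, the remaining function is a superposition of $e^{i\xi\varphi}$ with $|\xi|\le\lambda$, and Lemma \ref{phase}(b) applies.

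Now let $a$ be real. By Lemma \ref{phase}(a), each $a^2t^k$ is either the square of a symbol or $g_j$ times such a square. So (\ref{pos}) and (\ref{fact}) give
\[L\big(a^2(t^s+\epsilon')\big)\le L\big(a^2M_{\epsilon'}(t)\big)\le\int a^2M_{\epsilon'}(t)\,dx\]
for every $\epsilon'$ allowed in Lemma \ref{oned}. Suppose that $w=a^2$ is as in (\ref{coarea}). Then $|m_w(v)-m_w(0)|\lesssim\ell_c^{n-2}\min(|v|,\ell_c)$. By the coarea formula and (\ref{Feps}),
\begin{align}
L\big(w(t^s+\epsilon')\big)-\int_\K w(t^s+\epsilon')\,dx
&\le\int_\R m_w(v)\,F_{\epsilon'}(\lambda v/\pi)\,dv\nonumber\\
&=\frac\pi\lambda\,m_w(0)\int_\R F_{\epsilon'}+O(d^{-2}\ell_c^{n-2}\log d).\label{onecell}
\end{align}

Let $\kappa=\inf_{\Omega_c}p_c/(2\|q\|)$, so that $\kappa\asymp|\nabla G(x_c)|^s$. On the cell,
\[
\tilde p=(\pi/\lambda)^s\big[(p_c-\kappa q)\,t^s+\kappa q\,(t^s+\epsilon')\big],\qquad
\epsilon'=\frac\epsilon\kappa\Big(\frac\lambda{\pi d}\Big)^s .
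\]
If the constant $A$ in the definition of $Y$ is large, then $|\epsilon'|\le\epsilon_0$. Apply (\ref{onecell}) to $w=(p_c-\kappa q)\psi_c^2$ with parameter $0$, and to $w=\kappa q\psi_c^2$ with parameter $\epsilon'$. In case (b) we have $\kappa\epsilon'^2\lesssim\vartheta^{s+1}/|\nabla G|$ on $\partial\K\cap\Omega_c$. Hence $L(\tilde p\psi_c^2)-\int_\K\tilde p\psi_c^2\,dx$ is at most
\[
\frac1{d^{s+1}}\int_{\partial\K}\psi_c^2\Big[c_sp_0|\nabla G|^s\omega^{s+1}
+\epsilon(\tfrac12-\tau_s)q\,\omega+O\Big(\frac{\vartheta^{s+1}}{|\nabla G|}\Big)\Big]d\sigma
+O\Big(\frac{h\ell_c^{n-2}}{d^{s+1}}\Big).
\]

{\it Step 2: the sum over cells.} The last terms are summed by (\ref{sums}). In case (b), the integral of $1/|\nabla G|$ over the part of $\partial\K$ where $|\nabla G|\gtrsim\vartheta$ is $O(\log^{n+1}d)$, by (\ref{nc}). In the two main terms we may replace $\sum_c\psi_c^2$ by $1$. Indeed, on $\partial_*\K$ these differ only where $\ell<2h$ or $|\nabla G|<A\vartheta$, and (\ref{sums}) and (\ref{nc}) apply there. We obtain the boundary terms of $I_d+\epsilon d^{-s}J_d(q)$, within the stated error.

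{\it Step 3: the remainder.} It remains to bound $L(\tilde p\psi_0^2)-\int_\K\tilde p\psi_0^2\,dx$. Take a smooth partition $\sum_\Gamma\chi_\Gamma^2=1$ of scale $h$, subordinate to the cubes $\Gamma$ of mesh $h$. For a cube that meets $\B$, put
\[\psi=\psi_0\chi_\Gamma,\qquad E_\Gamma=L(\tilde p\psi^2)-\int_\K\tilde p\psi^2dx .\]
Let $P$ be a polynomial of bounded degree with $d^{-C}\lesssim\inf_\Gamma P\asymp\sup_\Gamma P\lesssim1$. By Markov's inequality, $P^{\pm1/2}\psi$ are symbols of scale $h$, hence admissible. Together with (\ref{pos}) this gives three facts.
\begin{enumerate}
\item[(i)] If $|\tilde p|\le\varrho$ on $\Gamma$, with $d^{-C}\lesssim\varrho\lesssim1$, then $|L(\tilde p\psi^2)|\le2\varrho L(\psi^2)$. To see this, take $P=2\varrho\pm\tilde p$. Hence $|E_\Gamma|\lesssim\varrho h^n$.
\item[(ii)] If some $g_j$ is negative on $\Gamma$ and $\inf_\Gamma|g_j|\asymp\sup_\Gamma|g_j|$, then $E_\Gamma$ is negligible. Indeed, $|g_j|\gtrsim h^{\deg g_j}$ on $\Gamma$, and $L(\psi^2)=-L\big(g_j(\psi/\sqrt{-g_j})^2\big)\le0$. Now use the first inequality in (i).
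\item[(iii)] If $\Gamma\subset\K$, all factors are steady on $\Gamma$, and $p\ge2|\epsilon|d^{-s}q$ on $\Gamma$, then $E_\Gamma\le0$. To see this, take $P=\tilde p$.
\end{enumerate}

Cubes not contained in $\U$ stay at a fixed distance from $\K$ and fall under (ii). So let $\Gamma\subset\U$.

Suppose first that all factors are steady on $\Gamma$. Then (ii) or (iii) applies, or else we are in case (b) and $|G|\lesssim\vartheta/d\le h\vartheta$ on $\Gamma$.

Suppose next that a factor $f$ is not steady on $\Gamma$. Then $|f|\lesssim h\sup_\Gamma|\nabla f|$ there, and so $|\tilde p|\lesssim h^s$. Let $A'$ be a large constant. By Lemma \ref{count} and (i), those cubes on which $\rho_f\le A'h$ somewhere contribute $O(h^{s+1+\alpha})$ in total.

Otherwise $\rho_f>A'h$ on $\Gamma$. Then $f$ has a zero $x$ within distance $Ch$ of $\Gamma$, with $C$ independent of $A'$. Moreover the other factors are steady on the $Ch$-neighborhood of $\Gamma$. There are three possibilities.
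\begin{itemize}
\item If $x\notin\K$, a constraint not divisible by $f$ is negative at $x$, and (ii) applies.
\item If $x\in Y$, then $x\in D(x_c,\ell_c)$ for a cell with $\ell_c\ge\beta A'h/4$. For large $A'$ this gives $\Gamma\subset D(x_c,2\ell_c)$, so $\psi=0$.
\item If $x\in\K\setminus Y$, then $|\nabla G(x)|<A\vartheta$. So we are in case (b), and $|G|\lesssim h\vartheta+h^2\lesssim h\vartheta$ on $\Gamma$.
\end{itemize}

The only cubes left occur in case (b), and they lie in $\{x\in\U:|G|\lesssim h\vartheta\}$. On them $|\tilde p|\lesssim(h\vartheta)^s$. By (i) and (\ref{nc}) they contribute $O((h\vartheta)^{s+1}\log^nd)$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
Since $\eta$ can be taken arbitrarily small, part (a) follows from Propositions \ref{lower} and \ref{upper}(a).

For (b) with $s=0$, apply Proposition \ref{upper}(a) to the objectives $p\pm\epsilon q$, with a small fixed $\epsilon>0$. As $c_0=\frac12-\tau_0$, this gives
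\[L_d(p)\pm\epsilon L_d(q)\le I_d\pm\epsilon J_d(q)+O(h^{1+\alpha}).\]
Subtracting the bound of Proposition \ref{lower} for $L_d(p)$ proves the claim.

In the remaining cases $\K$ is regular and $\tau_s\ne0$. By linearity we may assume that $q>0$ on $\B$. Subtract the bound of Proposition \ref{lower} from that of Proposition \ref{upper}(b), for both signs of $\epsilon$:
\[
\vartheta^sd^{-s}\,|L_d(q)-J_d(q)|\lesssim h^{s+1+\alpha}+(h\vartheta)^{s+1}\log^{n+1}d .
\]
The choice $\vartheta=d^{-\alpha/(s+1)}$ is allowed, since it is at least $d^{-1/2}\ge h$. It gives (b).\hfill$\Box$

\subsection{Estimating the volume}
\begin{cor}\label{volume}
Let Assumption \ref{ass} hold, with $\K$ regular and $\alpha=1$. Put $\Pi=\int_{\partial\K}\omega\,d\sigma>0$. For every $\delta>0$, the optimal solutions satisfy
\[
L_d(1)-\vol(\K)=\begin{cases}
\Pi/(2d)+O(d^{-2+\delta})&\mbox{if }p\equiv1,\\
O(d^{-3/2+\delta})&\mbox{if }p=G,\\
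-\Pi/(2\sqrt3\,d)+O(d^{-4/3+\delta})&\mbox{if }p=G^2.
\end{cases}
\]
For $p\equiv1$ one also has $2\max\Q_{2d}-\max\Q_d=\vol(\K)+O(d^{-2+\delta})$.
\end{cor}
\begin{proof}
Take $q=1$ and $s=0,1,2$ in Theorem \ref{main}(b).
\end{proof}

Higher orders can be reached by reading off another moment. The next result borrows from \cite{stokes,hl} the use of the divergence theorem, but it adds no constraint to $\Q_d$. Suppose that $G$ and $\nabla G$ have no common complex zero. By the Nullstellensatz there are a real polynomial $a$ and a real polynomial vector field $b$ with $aG+b\cdot\nabla G=1$. Define
\[q_0=1,\qquad q_{k+1}=a\,q_k-\frac{{\rm div}(q_kb)}{k+1}.\]

\begin{cor}
In this setting, let Assumption \ref{ass} hold with $p=G^s$. Then every optimal solution satisfies $L_d(G^sq_s)=\vol(\K)+O(d^{-s-1})$.
\end{cor}
\begin{proof}
We have $G^kq_k-G^{k+1}q_{k+1}={\rm div}(G^{k+1}q_kb)/(k+1)$. Since $G=0$ on $\partial\K$, it follows that $\int_\K G^sq_s=\vol(\K)$. Apply Theorem \ref{main}(a) to the objectives $G^s(C\pm q_s)$, with $C>\|q_s\|$. This gives
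\[C\,L_d(G^s)\pm L_d(G^sq_s)\le C\int_\K G^s\pm\vol(\K)+O(d^{-s-1}).\]
Finally, $L_d(G^s)\ge\int_\K G^s$ by optimality.
\end{proof}

\section{Examples and discussion}
The formulas below are consequences of Theorem \ref{main}; we report no new computations.

\subsection{Single interval}
The first experiment in \cite{hls} takes $\B=[-1,1]$ and $g_1=x(\frac12-x)$. Here $\alpha=1$, $\omega(0)=\pi$ and $\omega(\frac12)=\pi\sqrt3/2$. For $p\equiv1$,
\[\max\Q_d=\frac12+\frac{(2+\sqrt3)\pi}{4d}+O(d^{-2+\delta}).\]
For $p=g_1$,
\[\max\Q_d=\frac1{48}+\frac{7\pi^2}{192\,d^2}+O(d^{-3+\delta}),\qquad
L_d(1)=\frac12+O(d^{-3/2+\delta}).\]

The improvement was partly attributed in \cite{hls} to the continuity of the function $p\,\mathbf 1_\K$. Corollary \ref{volume} shows that continuity alone does not produce it. The objective $g_1^2$ makes that function smoother, yet its volume estimate has an error of exact order $1/d$.

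The mechanism is visible in the proof of Proposition \ref{lower}. Near the boundary, the nearly optimal solution is a quadrature rule with mesh $\omega/d$, whose first node in $\K$ lies at distance $\tau_s\omega/d$ from the boundary. The objective selects this offset, and $p=G$ selects the midpoint rule.

\subsection{Disk}
Let $\B$ be the unit disk and $g_1=R^2-|x|^2$, with $0<R<1$. Then $\omega=\pi\sqrt{1-R^2}$. For $p\equiv1$ the area is overestimated by $\pi^2R\sqrt{1-R^2}/d+O(d^{-2+\delta})$. For $p=g_1$ the optimal value exceeds $\int_\K g_1$ by $\pi^3R^2(1-R^2)/(6d^2)+O(d^{-3+\delta})$, and the error in the area is $O(d^{-3/2+\delta})$.

\subsection{Bean and folium}
These two examples from \cite{hls} have a singular point at the origin. After a slight dilation that places them in the interior of $\B$, Theorem \ref{main}(a) shows that the optimal value for $p=g_1$ converges at the exact order $d^{-2}$. Part (b) does not cover them for this objective.

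\section{Concluding remarks}
The order of vanishing of the objective on $\partial\K$ determines both the rate of the optimal values and the first-order bias of the optimal solutions. For regular sets, choosing $p=G$ removes this bias without changing the feasible set of the semidefinite program.

Some questions remain. We do not claim that the exponent $3/2$ is optimal; the analogy with the midpoint rule suggests $2$. For $s\equiv3\pmod4$ the extremal rule has a node on $\partial\K$, where the objective vanishes, so our argument does not determine its mass. For $s\ge1$, part (b) is open for singular sets. Finally, our estimates are asymptotic, with constants that depend on the description of $\K$.

\end{document}
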